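\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Gaussian SGD Compresses Wide Deep Networks:\\
Loss Surface Implicit Regularization\\ from Arbitrary Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the geometry of the loss surface makes stochastic gradient descent (SGD) with Gaussian gradient noise find a small network inside a large one. Suppose that the training data are fitted exactly by some network with $s$ neurons. A fully connected network of the same depth and of any sufficiently large width is trained on the squared loss, over a bounded parameter space of arbitrarily large radius, with no penalty and from an arbitrary initial value. We show that the last iterate approaches, in probability, the interpolating networks whose hidden layers all have rank at most $s^2$ on the training sample. Its limiting mean absolute test error is of order $(\log n)/n$ for sample size $n$, with a constant that does not depend on the width. After redundant neurons are pruned, the bound for the truncated error involves no norm of the weights either. No condition is imposed on the loss surface. The effect is one of volume, since all interpolating networks are connected at zero loss. The results cover every depth and smoothed leaky ReLU activations. They require a learning rate that decays as a small power of the iteration count, so they identify the bias of the algorithm and do not give an efficient running time.
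\end{abstract}

\section{Introduction}

We study regression with a fully connected neural network $f(\cdot;\mA)$ that has $L$ layers and $D$ parameters. Given training pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, the network is fitted by running SGD with Gaussian gradient noise on the empirical loss
\[
R_n(\mA)=\frac1n\sum_{i=1}^n\big(Y_i-f(X_i;\mA)\big)^2 .
\]
If $D$ is much larger than $n$, then $R_n$ vanishes on a large set. Some points of this set predict well and others do not. We determine where in this set the algorithm ends up, and we bound the resulting test error independently of $D$.

\subsection{Background}

Generalization bounds that avoid counting parameters usually require that the trained weights have small norm \cite{bartlett98,bft17,grs18} or that the trained network can be compressed \cite{arora18,suzuki20}. They do not explain why training should produce such a network.

Imaizumi and Schmidt-Hieber \cite{ish} proposed that the loss surface supplies the explanation. In their account, the local geometry around the population minima confines Gaussian SGD to a set of low complexity. They call this \emph{loss surface implicit regularization}. Their analysis assumes a local convexity property of the population risk. It also needs the empirical gradient to be uniformly close to the population gradient, which they obtain for sample sizes that grow with the width. They leave two questions open: whether their conditions can be verified for deep networks, and whether $D$ re-enters through the other quantities in their bounds.

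For very wide networks, confinement cannot be caused by a barrier in the loss. Lemma~\ref{lem:path} below joins the true network to every other interpolating network by a path on which $R_n=0$. We show that the loss surface nevertheless confines Gaussian SGD to a set of low complexity, through a different mechanism.

\subsection{Summary of Results}

Suppose that $Y_i=f^*(X_i)$ for a network $f^*$, called the \emph{teacher}, which is unknown to the algorithm. Let $s$ be the number of its neurons, counting the inputs and one constant unit. Our bounds depend on an integer $q\le s^2/2$ defined in \eqref{eq:q}.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:stag}]
Run Gaussian SGD on any sufficiently wide network, from any initial value, with learning rate proportional to $t^{-\alpha}$ for a small $\alpha>0$. With probability tending to one, the last iterate is close to an interpolating network whose Jacobian and hidden layers have rank at most $q$ on the training sample.
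\end{theorem}

These ranks can be as large as $n$ at other interpolating networks. The algorithm may even be started at such a network, where the gradient is zero.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:gen}]
Let the inputs be i.i.d.\ from any distribution on the unit cube. In the limit of long training, the output of Gaussian SGD, pruned to $q$ neurons per layer, has truncated absolute test error
\[
\widetilde O\big(L^3q^2/n\big).
\]
Without pruning, the absolute test error obeys the same bound multiplied by $4LqB^L$, where $B$ bounds the $\ell_1$-norm of the weights of each neuron.
\end{theorem}

The notation $\widetilde O$ hides logarithms of $n$ and $q$ and a constant determined by the activation function. It hides no dependence on the width. The weight bound $B$ does not account for either rate: Proposition~\ref{prop:example} exhibits interpolating networks with error about $B/\sqrt n$, up to a constant error for large $B$.

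The proof has three parts.
\begin{enumerate}
\item[(I)] The set $\{R_n\le\eta\}$ has volume at least of order $\eta^{q/2}$ near the teacher. Near networks with a layer of rank above $q$, its volume is $O(\eta^{(q+1)/2})$.
\item[(II)] After polynomially many steps in $1/\eta$, the law of Gaussian SGD with learning rate $\eta$ is dominated by a Gibbs measure, up to a small error.
\item[(III)] Interpolating networks with low-rank layers generalize, whatever their width.
\end{enumerate}

\subsection{Related Work and Comparison}

That volume favors simple networks is a theme of singular learning theory \cite{watanabe}. Nagayasu and Watanabe \cite{nagayasu} bound the volume exponent of deep ReLU networks independently of the redundant neurons. Lemma~\ref{lem:lower} adapts their idea of placing these neurons where the activation is trivial. Their result concerns Bayesian inference as $n\to\infty$ at a fixed width. Buzaglo et al.\ \cite{buzaglo} prove that a uniformly drawn quantized interpolator generalizes when a narrow teacher exists, with a sample size that grows with the width of the trained network. Neither paper analyzes a gradient method.

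The motion of SGD along a smooth manifold of minima is studied in \cite{blanc,lwa}. The theory in \cite{lwa} requires the Hessian to have constant rank, whereas our result is about a drop in rank. For quadratically parametrized linear models, label noise recovers a sparse signal and isotropic Gaussian noise does not \cite{haochen}. Our results show that isotropic noise does suffice for the deep networks considered here. For two-layer networks in the mean-field limit, \cite{liang} proves a collapse of the effective width to a size that depends on the sample.

Closest to part (II) are two recent papers. Larsson \cite{larsson} derives a candidate limit for the Langevin diffusion on a singular zero set, which is biased toward the most singular points. He leaves open both the convergence and the connection between the empirical and the population loss. Wang and Zhu \cite{wangzhu} prove that under logarithmic cooling the diffusion selects the minima of largest volume. Their discrete scheme, like that of \cite{rrt}, takes steps much smaller than the temperature. In Gaussian SGD the step size and the temperature are proportional, so the discretization error cannot be made small separately. To our knowledge, no earlier result proves width-independent compression and generalization for a deep nonlinear network trained by an unpenalized gradient method from every initial value.

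Several tools are borrowed. The descent paths follow the sparsification arguments of \cite{venturi,lederer}. Paths are used to bound spectral gaps in \cite{hks}. The passage to the last iterate is a version of Ornstein's coupling \cite{lindvall}. The pruning rule is an interpolative decomposition, as in \cite{chee}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or parameter tuple, and $\|\cdot\|_1$ for the $\ell_1$-norm of a vector. The $k$-th largest singular value of $Z$ is $s_k(Z)$, taken to be zero if $k>\rank Z$. The rows of $Z$ with indices in $I$ form $Z_I$. The positive constants $c,C$ change from line to line. They may depend on the architecture, the sample and the hyperparameters, but not on the iteration, the current step size or the initial value. Constants written $c_\sigma,C_\sigma$ depend only on the activation function.

\section{Setting}

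\subsection{Deep Neural Network}

Let $L\ge2$, and let $h_0,\dots,h_L$ be the widths, with $h_L=1$. Layer $\ell$ has parameters $A_\ell=(W_\ell,b_\ell)\in\R^{h_\ell\times(h_{\ell-1}+1)}$. For $x\in[0,1]^{h_0}$, set $z_0(x)=x$ and
\[
z_\ell(x)=\sigma\big(W_\ell z_{\ell-1}(x)+b_\ell\big)\quad(1\le \ell<L),\qquad
f(x;\mA)=W_Lz_{L-1}(x)+b_L .
\]
Fix any $B\ge1$. The parameter space is the convex polytope
\[
\Theta=\big\{\mA=(A_1,\dots,A_L)\in\R^D:\ \text{every row of every $A_\ell$ has $\ell_1$-norm at most }B\big\}.
\]

\subsection{Supervised Learning Problem}

The inputs $X_1,\dots,X_n\in[0,1]^{h_0}$, with $n\ge2$, are arbitrary in Theorem~\ref{thm:stag}. In Theorem~\ref{thm:gen} they are i.i.d.\ with an arbitrary law $P_X$. We measure the test error of a function $g$ by
\[
R(g)=\int|g-f^*|\,dP_X,\qquad \bar R(g)=\int\min\{1,|g-f^*|\}\,dP_X .
\]

\subsection{Gaussian Stochastic Gradient Descent}

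Fix $m>0$, which plays the role of the batch size, and let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\R^D$. Starting from $\mA_0\in\Theta$, form
\begin{equation}\label{eq:sgd}
\mA'_{t+1}=\mA_t-\eta_t\nabla R_n(\mA_t)+\frac{\eta_t}{\sqrt m}\,\xi_{t+1}.
\end{equation}
Set $\mA_{t+1}=\mA'_{t+1}$ if $\mA'_{t+1}\in\Theta$, and $\mA_{t+1}=\mA_t$ otherwise. This is the algorithm of \cite{ish} with identity noise covariance, except that a step leaving $\Theta$ is skipped instead of projected.

\section{Key Notion and Assumption}

\subsection{Activation, Teacher and Width}

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is twice continuously differentiable, piecewise polynomial with finitely many pieces, and not affine. It satisfies $0<\sigma'\le1$ on $\R$ and $\sigma(z)=z$ on $[0,1]$.
\end{assumption}

An example is the leaky ReLU with its corner rounded by a spline on an arbitrarily short interval to the left of zero. Since $|\sigma(z)|\le|z|$, for $\mA\in\Theta$ the entries of $z_\ell$ are bounded by $B^\ell$, and $|f|\le B^L$.

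\begin{assumption}[Teacher]\label{as:teacher}
We have $Y_i=f^*(X_i)$ for all $i$. Here $f^*$ is a network with activation $\sigma$ and positive widths $h_0^*=h_0,h_1^*,\dots,h_L^*=1$, whose rows have $\ell_1$-norm less than $B$.
\end{assumption}

\begin{assumption}[Width]\label{as:width}
For $1\le\ell<L$, we have $h_\ell\ge n^{L-\ell}+2h_\ell^*$.
\end{assumption}

There is no upper bound on the widths or on $B$.

\subsection{Low-Rank Minima and Pruning}

Define
\begin{equation}\label{eq:q}
q=\sum_{\ell=1}^Lh_\ell^*q_\ell,\qquad q_\ell=1+\sum_{k=0}^{\ell-1}h_k^* .
\end{equation}
This is the number of parameters that the teacher would have if each neuron were connected to all earlier layers. Let $Z_\ell(\mA)\in\R^{h_\ell\times n}$ have columns $z_\ell(X_i)$, and let $J(\mA)\in\R^{n\times D}$ have rows $\nabla_\mA f(X_i;\mA)$.

\begin{definition}[Low-Rank Minima]
The set $\mu_q$ consists of all $\mA\in\Theta$ such that
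\[
R_n(\mA)=0,\qquad \rank J(\mA)\le q,\qquad \rank Z_\ell(\mA)\le q\quad(1\le\ell<L).
\]
We write $\mB_\delta(\mu_q)$ for the points of $\Theta$ at Euclidean distance less than $\delta$ from $\mu_q$.
\end{definition}

\begin{definition}[Pruned Network]\label{def:prune}
For each hidden layer, choose a set $I_\ell$ of $\min\{q,h_\ell\}$ neurons and a matrix $V_\ell$ with entries in $[-1,1]$ that minimize $|Z_\ell-V_\ell(Z_\ell)_{I_\ell}|$. Ties are broken by any measurable rule. Set $\bar z_0(x)=x$ and
\[
\hat z_\ell=\sigma(W_\ell\bar z_{\ell-1}+b_\ell),\qquad
\bar z_\ell=V_\ell(\hat z_\ell)_{I_\ell},\qquad
\tilde f(\cdot;\mA)=W_L\bar z_{L-1}+b_L .
\]
\end{definition}

Only the neurons in $I_\ell$ are needed to evaluate $\tilde f$, so it is a network with at most $q$ neurons per hidden layer. The pruning rule does not use the labels.

\section{Main Result}

\subsection{Stagnation Probability}

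\begin{theorem}[Stagnation at Low-Rank Minima]\label{thm:stag}
Fix a sample and suppose that Assumptions~\ref{as:act}--\ref{as:width} hold. Let $\eta_t=\eta_0(t+1)^{-\alpha}$ with $\eta_0>0$ and $0<\alpha\le1/(4D+21)$. For every $\delta>0$ there is a constant $C$ such that, for all $\mA_0\in\Theta$ and $T\ge1$,
\[
\Pr\big(\mA_T\in\mB_\delta(\mu_q)\big)\ge1-CT^{-\alpha/2}.
\]
\end{theorem}

By a union bound, the same holds jointly for any fixed number of final iterates. In the terminology of \cite{ish}, $\mB_\delta(\mu_q)$ is a $p$-stagnation set with $p\to1$. The algorithm does not depend on $f^*$, so the theorem applies with the smallest $q$ among all networks that satisfy Assumptions~\ref{as:teacher} and \ref{as:width} for the given data.

\subsection{Generalization Bound}

\begin{theorem}[Width-Independent Generalization]\label{thm:gen}
Let $X_1,\dots,X_n$ be i.i.d., let the teacher be fixed, and let $\varepsilon\in(0,1)$. Put
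\[
\epsilon_n=C_\sigma\,\frac{L^3q^2\log q\,\log n+\log(1/\varepsilon)}{n}.
\]
With probability at least $1-\varepsilon$ over the sample, the following holds simultaneously for all widths, radii $B$, learning rates and initial values covered by Theorem~\ref{thm:stag}:
\begin{align}
\limsup_{T\to\infty}\ \Ep\,\bar R\big(\tilde f(\cdot;\mA_T)\big)&\le\epsilon_n,\label{eq:pruned}\\
\limsup_{T\to\infty}\ \Ep\,R\big(f(\cdot;\mA_T)\big)&\le4LqB^L\epsilon_n.\label{eq:unpruned}
\end{align}
The expectations are over the gradient noise.
\end{theorem}

Thus a number of samples that is polynomial in the size of the teacher suffices, however wide the trained network is. In \eqref{eq:pruned} this remains true when $B$ is so large that norm-based bounds are vacuous.

\subsubsection{Example}

The next statement shows that these rates are due to the algorithm.

\begin{proposition}\label{prop:example}
Let $h_0=d\ge2$, $n=2^{d-1}$, $P_X$ uniform on $\{0,1\}^d$, and $f^*=0$. Let $p$ be the largest degree of a piece of $\sigma$. If $B\ge C_\sigma$ and $h_1\ge2n$, then for every sample there is $\mA\in\Theta$ with
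\[
R_n(\mA)=0,\qquad
\bar R\big(f(\cdot;\mA)\big)\ge\frac12\min\Big\{1,\frac{c_\sigma B}{d^{p+1}\sqrt n}\Big\}.
\]
\end{proposition}

For fixed $B$ and $L$, this error is $n^{-1/2}$ up to logarithms. Gradient descent and minibatch SGD never leave such a point. Here $q=O(\log n)$, so by \eqref{eq:unpruned} Gaussian SGD started at the same point reduces the error to $n^{-1}$ up to logarithms, once Assumption~\ref{as:width} holds.

\subsection{Proof Outline}

For a function $F$ on $\Theta$, let $\pi_\eta$ be the Gibbs measure, that is, the probability measure on $\Theta$ with density proportional to $e^{-F/\eta}$. The dynamics enter only through the following result.

\begin{theorem}[Comparison with the Gibbs Measure]\label{thm:gibbs}
Let $\Theta\subset\R^D$ be a compact convex polytope with nonempty interior. Suppose that $F:\R^D\to\R$ has the following properties.
\begin{enumerate}
\item[(F1)] $F$ is twice differentiable with a locally Lipschitz Hessian.
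\item[(F2)] There are a nonzero polynomial $P$ and finitely many nonconstant polynomials $F_j$ such that $F$ equals some $F_j$ on each connected component of $\{P\ne0\}$.
\item[(F3)] There is $\theta^*\in\Theta$ such that every $\theta\in\Theta$ is joined to $\theta^*$ by a path in $\Theta\cap\{F\le F(\theta)\}$ of length at most $C$.
\end{enumerate}
Let $(\theta_t)$ be the Markov chain that proposes $\theta_t-\eta\nabla F(\theta_t)+\sqrt2\,\eta\,\xi_{t+1}$ and moves there if the proposal lies in $\Theta$. Then, for all small $\eta$, all $\theta_0\in\Theta$, all $T\ge\eta^{-2D-10}$ and all Borel sets $E\subset\Theta$,
\[
\Pr(\theta_T\in E)\le C\pi_\eta(E)+C\sqrt\eta .
\]
\end{theorem}

\textbf{(i) Dynamics.} The chain violates detailed balance by a relative error of about $\eta^2$ per step. These errors cannot simply be added up, because the chain runs for far more than $\eta^{-2}$ steps. We use resolution of singularities to cover each thin band of loss values by $O(\log(1/\eta))$ pieces without bottlenecks. The error can then matter at only a few levels of the occupation density, and we carry out the estimate at one of the other levels.

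\textbf{(ii) Volume.} Spare neurons that operate where $\sigma$ is linear add no new features. The teacher is then reproduced under only $q$ equality constraints, at any width. Points with $\rank J>q$ require more constraints and have negligible Gibbs mass. A volume-preserving change of the weights transfers this conclusion from $J$ to all hidden layers.

\textbf{(iii) Generalization.} At a point of $\mu_q$, each neuron agrees on the sample with a combination of $q$ retained neurons. Each such identity involves only a narrow network, so it holds for most test inputs.

\section{Conclusion}

Loss surface implicit regularization occurs in overparametrized deep networks without any convexity condition, and the number of parameters does not re-enter the limiting generalization bound. The set that confines Gaussian SGD is selected by its volume, and its complexity is controlled by the smallest network that fits the data.

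The number of parameters does enter the training time. The exponent $\alpha$ is of order $1/D$, so the guaranteed number of iterations is at least exponential in $D$, and the constant in Theorem~\ref{thm:stag} is not explicit. We also use noiseless labels, isotropic gradient noise and a smooth activation with a linear piece. The exact ReLU, noisy labels and faster learning rate decay remain open.

\section{Proof of Theorem~\ref{thm:stag}}

In this section $F=\sqrt{2m}\,R_n$. With $\eta=\eta_t/\sqrt{2m}$, one step of \eqref{eq:sgd} is one step of the chain in Theorem~\ref{thm:gibbs}.

\subsection{Descent Paths}

We use the following fact. Given $Z\in\R^{h\times n}$ and $a\in\R^h$, there is $a'$ with
\begin{equation}\label{eq:sparse}
Z^\top a'=Z^\top a,\qquad \|a'\|_1\le\|a\|_1,\qquad a'\text{ has at most $n$ nonzero entries.}
\end{equation}
Indeed, if $a$ has more than $n$ nonzero entries, some $v\neq0$ supported on them satisfies $Z^\top v=0$. The map $t\mapsto\|a+tv\|_1$ is affine until an entry vanishes. In a direction in which it does not increase, some entry reaches zero. Repeating this step gives \eqref{eq:sparse}.

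\begin{lemma}\label{lem:path}
Under Assumptions~\ref{as:act}--\ref{as:width}, $F$ satisfies (F1)--(F3).
\end{lemma}

\begin{proof}
Property (F1) holds because $\sigma''$ is locally Lipschitz.

For (F2), assign a piece of $\sigma$ to every pair of a hidden neuron and a training input. Each assignment turns all pre-activations and the loss into polynomials in $\mA$. These are nonconstant, since each depends on its own bias. Let $P$ be the product of all differences between such a pre-activation polynomial and a breakpoint of $\sigma$. By induction over the layers, a single assignment is valid on each component of $\{P\ne0\}$.

For (F3), call the first $h_\ell^*$ neurons of each layer the \emph{core}. Let $\theta^*$ place the teacher on the core, with all other parameters zero. Given $\mA\in\Theta$, we mark neurons from the top down, starting with the output. For each marked neuron in layer $\ell+1\ge2$, apply \eqref{eq:sparse} to its weight vector with $Z=Z_\ell(\mA)$, and mark the support of $a'$ in layer $\ell$. At most $n^{L-\ell}$ neurons of layer $\ell$ are marked. Now follow these line segments, all of which lie in $\Theta$ by convexity.
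\begin{enumerate}
\item Move each of the weight vectors $a$ to its $a'$. By induction over the layers, no pre-activation changes on the sample. Marked neurons now receive no input from unmarked hidden neurons.
\item In each hidden layer choose $h_\ell^*$ neurons that are neither marked nor in the core. Move their rows so that they form a copy of the teacher's hidden layers. The output does not change.
\item Move the output row to the teacher's output row on this copy. The vector of residuals shrinks linearly to zero.
\item Repeat steps 2 and 3 to build the teacher on the core, and then move all remaining rows to zero. The loss stays zero.
\end{enumerate}
The loss never increases, and the path consists of six segments in $\Theta$.
\end{proof}

\subsection{Volume Bounds}

\begin{lemma}\label{lem:lower}
For small $\eta$, we have $\int_\Theta e^{-F/\eta}\ge c\,\eta^{q/2}$.
\end{lemma}

\begin{proof}
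Call the neurons outside the core \emph{spare}. Let $\mA^\circ$ be obtained from $\theta^*$ by giving every spare neuron the bias $1/2$. This is an interior point of $\Theta$. Choose $\epsilon>0$ such that, whenever each row is within distance $\epsilon$ of its value in $\mA^\circ$, the parameter lies in $\Theta$ and all spare pre-activations lie in $(0,1)$ for all inputs. We consider only such parameters.

Let $y_\ell(x)$ be the outputs of the core neurons of layer $\ell$, with $y_0(x)=x$. Spare neurons act as affine maps. Hence, by induction,
\[
(z_{\ell-1},1)=H_\ell\,(1,y_0,\dots,y_{\ell-1}),
\]
where $H_\ell$ is a bounded matrix with $q_\ell$ columns that depends only on the rows of spare neurons.

Fix the spare rows. Consider a core neuron of layer $\ell\le L$ whose row differs by $\Delta$ from its value in $\mA^\circ$. Its pre-activation is the teacher's affine map applied to $y_{\ell-1}$, plus
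\[
\big\langle H_\ell^\top\Delta,\,(1,y_0,\dots,y_{\ell-1})\big\rangle .
\]
This term is $O(\sqrt\eta)$ if the projection of $\Delta$ onto the column space of $H_\ell$ has length at most $\sqrt\eta$. Such $\Delta$ with $|\Delta|\le\epsilon$ fill a volume of at least $c\eta^{q_\ell/2}$.

If this condition holds for every core neuron, induction over the layers gives $|f-f^*|\le C\sqrt\eta$, and so $F\le C\eta$. By Fubini's theorem and \eqref{eq:q}, these parameters have volume at least $c\eta^{q/2}$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $\delta>0$, we have $\int_{\Theta\setminus\mB_\delta(\mu_q)}e^{-F/\eta}\le C\eta^{(q+1)/2}$.
\end{lemma}

\begin{proof}
Near a point with $\rank J\ge q+1$, some $q+1$ of the residuals are part of a $C^1$ coordinate system. Integrating over them first gives
\begin{equation}\label{eq:rankvol}
\int_\mK e^{-F/\eta}\le C_\mK\,\eta^{(q+1)/2}
\quad\text{for every compact $\mK\subset\R^D$ on which }\rank J\ge q+1 .
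\end{equation}
By compactness there is $\epsilon>0$ such that, at every point of $\Theta\setminus\mB_\delta(\mu_q)$, one of $F$, $s_{q+1}(J)$ and $\max_{1\le\ell<L}s_{q+1}(Z_\ell)$ is at least $\epsilon$. The first case contributes $O(e^{-\epsilon/\eta})$, and the second is covered by \eqref{eq:rankvol}. It remains to treat
\[
E=\Big\{\mA\in\Theta:\max_{1\le\ell<L}s_{q+1}(Z_\ell)\ge\epsilon\Big\}.
\]

Let $\beta_{\ell,i}\in\R^{h_\ell}$ be the gradient of $f(X_i;\mA)$ with respect to the pre-activations of layer $\ell$. Then $\beta_{L,i}=1$, and $\beta_{\ell,i}$ is obtained from $W_{\ell+1}^\top\beta_{\ell+1,i}$ by multiplying each entry by a value of $\sigma'$. The derivative of $f(X_i;\mA)$ when $W_{\ell+1}$ moves in the direction $uv^\top$ is
\[
\langle u,\beta_{\ell+1,i}\rangle\,\langle v,z_\ell(X_i)\rangle .
\]
If all $\beta_{\ell+1,i}$ are nonzero, we can fix $u$ orthogonal to none of them and vary $v$. This proves
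\begin{equation}\label{eq:rankJZ}
\rank J\ge\rank Z_\ell\qquad\text{if }\beta_{\ell+1,i}\ne0\text{ for all }i.
\end{equation}

The vectors $\beta_{\ell,i}$ may vanish on $E$. We remove this degeneracy by a change of variables. Since $h_\ell>n$, there is a unit vector $v_\ell$ with $Z_\ell^\top v_\ell=0$, and we choose it as a Borel function of $Z_\ell$. For a tuple $u=(u_2,\dots,u_L)$ with $u_\ell$ in the unit ball of $\R^{h_\ell}$, define $\Psi_u:\R^D\to\R^D$ by
\[
W_{\ell+1}\mapsto W_{\ell+1}+u_{\ell+1}v_\ell^\top\qquad(1\le\ell<L),
\]
leaving the other parameters fixed. This map changes no pre-activation on the sample, so it preserves $F$ and all $Z_\ell$. It translates each layer by a function of the earlier layers, so it preserves Lebesgue measure.

Fix $\mA\in\Theta$, and let the $u_\ell$ be independent and uniform. The derivative $\sigma'$ is bounded below on $[-B^L,B^L]$. At the parameter $\Psi_u(\mA)$ we therefore have
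\[
|\beta_{\ell,i}|\ge c\,\big|\langle W_{\ell+1}v_\ell+u_{\ell+1},\,\beta_{\ell+1,i}\rangle\big|,
\]
where $W_{\ell+1}$ denotes the original weights. The vector $\beta_{\ell+1,i}$ depends on $u$ only through $u_{\ell+2},\dots,u_L$. Hence the inner product has modulus less than $t|\beta_{\ell+1,i}|$ with probability at most $Ct$. Take $t$ small and apply a union bound over $\ell$ and $i$. We obtain $c_0>0$, independent of $\mA$, such that $\min_{\ell,i}|\beta_{\ell,i}|\ge c_0$ with probability at least $1/2$.

Let $\mK$ be the compact set of parameters within distance $L$ of $\Theta$ at which $\max_\ell s_{q+1}(Z_\ell)\ge\epsilon$ and $\min_{\ell,i}|\beta_{\ell,i}|\ge c_0$. Each $\mA\in E$ satisfies $\Psi_u(\mA)\in\mK$ with probability at least $1/2$. Thus
\[
\int_Ee^{-F/\eta}\le2\,\Ep_u\int_{\R^D}\one\{\Psi_u(\mA)\in\mK\}\,e^{-F(\mA)/\eta}\,d\mA
=2\int_\mK e^{-F/\eta}.
\]
By \eqref{eq:rankJZ}, the bound \eqref{eq:rankvol} applies to $\mK$.
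\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:stag}]
It suffices to consider large $T$. Put $\eta=\eta_T/\sqrt{2m}$ and $T_0=\lceil\eta^{-2D-10}\rceil$. Since $T\ge c\eta^{-4D-21}$, we have $T_0\le T/2$ and $T_0^2/T\le C\eta$.

During the last $T_0$ steps, $|\eta_t/\eta_T-1|\le CT_0/T$. Replacing $\eta_t$ by $\eta_T$ changes the Gaussian proposal of one step by at most $CT_0/T$ in total variation. Doing so for all these steps changes the law of $\mA_T$ by at most $C\eta$.

By Lemma~\ref{lem:path}, we can apply Theorem~\ref{thm:gibbs} from the initial value $\mA_{T-T_0}$. Together with Lemmas~\ref{lem:lower} and \ref{lem:upper}, this gives
\[
\Pr\big(\mA_T\notin\mB_\delta(\mu_q)\big)\le C\pi_\eta\big(\Theta\setminus\mB_\delta(\mu_q)\big)+C\sqrt\eta\le C\sqrt\eta\le CT^{-\alpha/2}.\qedhere
\]
\end{proof}

\section{Proof of the Gibbs Comparison (Theorem~\ref{thm:gibbs})}

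Throughout this section $\eta$ is small, and
\[
\lambda=\log(1/\eta),\qquad N=\lceil\eta^{-D-4}\rceil,\qquad C_F=\sup_\Theta|\nabla F|,\qquad K=2D+2C_F+8 .
\]
For $r\in\R$, define the \emph{band} $S$ and the weight $w$ by
\[
S=\{\theta\in\Theta:|F(\theta)-r|\le K\eta\lambda\},\qquad
w(\theta)=\exp\Big(-\frac{F(\theta)-r}{\eta}+\frac{|\nabla F(\theta)|^2}4\Big).
\]
We write $w(E)=\int_Ew$. Then $w(E)/w(\Theta)\le C\pi_\eta(E)$, and $\eta^K\le w\le C\eta^{-K}$ on $S$. All constants below are uniform in $r$.

\subsection{Approximate Detailed Balance}

Let $p(\theta,\theta')$ be the proposal density. A proposal is \emph{long} if $|\theta'-\theta|>\eta\lambda$, which has probability at most $e^{-c\lambda^2}$. A pair $(\theta,\theta')\in\Theta^2$ with $|\theta'-\theta|\le\eta\lambda$ is an \emph{edge}. Double integrals are taken over edges, and we write $\partial g=g(\theta)-g(\theta')$.

Expanding the square in $p$ gives
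\[
w(\theta)p(\theta,\theta')=(4\pi\eta^2)^{-D/2}\exp\Big(-\frac{|\theta'-\theta|^2}{4\eta^2}
-\frac{F(\theta)-r+\frac12\langle\nabla F(\theta),\theta'-\theta\rangle}{\eta}\Big).
\]
By (F1) and the error bound for the trapezoidal rule, exchanging $\theta$ and $\theta'$ changes the last numerator by $O(|\theta-\theta'|^3)$. Let $Q(\theta,\theta')$ be the geometric mean of $w(\theta)p(\theta,\theta')$ and $w(\theta')p(\theta',\theta)$. Then $Q$ is symmetric, and on edges
\begin{equation}\label{eq:db}
w(\theta)p(\theta,\theta')=Q(\theta,\theta')\big(1+O(\eta^2\lambda^3)\big).
\end{equation}
In particular, the integral of $Q(\theta,\cdot)$ over the edges at $\theta$ is at most $2w(\theta)$. Define
\[
\mE(g)=\iint Q\,(\partial g)^2 .
\]

For $\theta\in\Theta$, put $\Theta_\theta=(1-\eta)\theta+\eta\Theta$. This subset of $\Theta$ contains $\theta$, has diameter at most $C\eta$, and has volume $c\eta^D$. Consequently,
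\begin{equation}\label{eq:local}
p\ge c\eta^{-D}\quad\text{and}\quad Q\ge c\eta^{-D}w(\theta)\qquad\text{on }\Theta_\theta\times\Theta_\theta .
\end{equation}

\subsection{Two Poincar\'e Inequalities}

Fix a smooth probability density $\phi$ supported in the interior of $\Theta$. For bounded measurable $g$ on $\Theta$, define the smooth function
\[
\tilde g(\theta)=\int g\big((1-\eta)\theta+\eta\omega\big)\phi(\omega)\,d\omega .
\]
Change variables, differentiate the kernel, and apply the Cauchy--Schwarz inequality. For every $a\in\R$ this yields
\[
|\tilde g(\theta)-a|^2+\eta^2|\nabla\tilde g(\theta)|^2\le C\eta^{-D}\int_{\Theta_\theta}(g-a)^2 .
\]
First take $a=g(\theta)$ and integrate against $w$. Then take $a=g(\theta')$ and average over $\theta'\in\Theta_\theta$. With \eqref{eq:local}, the two choices give
\begin{align}
\int_\Theta w\big(|\tilde g-g|^2+\eta^2|\nabla\tilde g|^2\big)&\le C\mE(g),\label{eq:moll1}\\
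w(\theta)|\nabla\tilde g(\theta)|^2&\le C\eta^{-D-2}\mE(g)\qquad(\theta\in\Theta).\label{eq:moll2}
\end{align}

\begin{lemma}\label{lem:global}
If $g$ is bounded and $w(\{g\ne0\})\le w(\Theta)/2$, then $\int_\Theta wg^2\le C\eta^{-D-2}\mE(g)$.
\end{lemma}

\begin{proof}
On the path from $\theta$ to $\theta^*$ in (F3), we have $w\ge cw(\theta)$. Integrating $\nabla\tilde g$ along it and using \eqref{eq:moll2} gives
\[
w(\theta)\,|\tilde g(\theta)-\tilde g(\theta^*)|^2\le C\eta^{-D-2}\mE(g).
\]
With \eqref{eq:moll1}, it follows that $\int_\Theta w\,(g-\tilde g(\theta^*))^2\le C\eta^{-D-2}\mE(g)$. Restricting this integral to $\{g=0\}$ bounds $\tilde g(\theta^*)^2w(\Theta)/2$ by the same quantity. The triangle inequality completes the proof.
\end{proof}

The next lemma gives a much smaller constant at the cost of a few linear conditions. It rests on two published results.

\emph{Resolution of singularities} (\cite{hironaka}, in the form of \cite[Theorem 2.3]{watanabe}). Let $G$ be a nonzero polynomial that vanishes at a point $\theta_0$. There is a proper analytic map $\Phi$ from a $D$-dimensional manifold to a neighborhood of $\theta_0$ that is an isomorphism above $\{G\ne0\}$. Around each point above $\theta_0$, there are coordinates in which $G\circ\Phi$ and the Jacobian determinant of $\Phi$ are monomials times nonvanishing analytic functions.

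\emph{Poincar\'e inequality for log-concave laws} (\cite{kls,bobkov}). If the random vector $\zeta$ has a log-concave density and $G$ is Lipschitz, then
\begin{equation}\label{eq:kls}
\Var G(\zeta)\le C\,\Ep|\zeta|^2\ \Ep|\nabla G(\zeta)|^2 .
\end{equation}

\begin{lemma}\label{lem:few}
There are $M\le C\lambda$ linear functionals with the following property. If $g$ is bounded, vanishes outside $S$, and is annihilated by all of them, then
\[
\int_\Theta wg^2\le C_0\lambda^2\eta^{-2}\mE(g),
\]
where $C_0$ does not depend on $\eta$ or $r$.
\end{lemma}

\begin{proof}
We first construct finitely many injective Lipschitz analytic maps $\chi:(0,1)^D\to\Theta$ whose images cover $\Theta$ up to a null set, and such that
\begin{equation}\label{eq:chart}
F(\chi(y))=\kappa_0+\kappa_1y^a,\qquad c\,y^b\le|\det\nabla\chi(y)|\le C\,y^b .
\end{equation}
Here $\kappa_1\ne0$, and $a\ne0$ and $b$ are vectors of nonnegative integers. All of these depend on $\chi$.

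Fix $\theta_0\in\Theta$. Apply the resolution theorem to the product $G$ of $P$, of the affine functions defining the facets of $\Theta$, and of all $F_j-F_j(\theta_0)$. In the coordinates around a point above $\theta_0$, each factor is again a monomial times a nonvanishing function. Each open orthant of a small coordinate cube is mapped injectively into one component of $\{G\ne0\}$. This component lies inside or outside $\Theta$, and $F$ equals one $F_j$ on it. We keep the orthants mapped into $\Theta$.

The monomial belonging to $F_j-F_j(\theta_0)$ is nonconstant. We can therefore absorb the modulus of its nonvanishing factor into one of its variables. This preserves the orthants and the form of the Jacobian. Shrinking and rescaling the cube gives \eqref{eq:chart}. Since $\Phi$ is proper and $\Theta$ is compact, finitely many such maps suffice.

For each $\chi$, split the cube into the cells $\{i\eta\le y^a<(i+1)\eta\}$, $i=0,1,\dots$. At most $C\lambda$ cells meet $\chi^{-1}(S)$. On each cell, $w\circ\chi$ is constant up to a bounded factor. Give each cell of positive volume the probability measure proportional to $y^b\,dy$, and substitute $y_k=e^{-\zeta_k}$. Then $\zeta$ has a product exponential law conditioned on a convex set, so its density is log-concave.

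We claim that $\Ep|\zeta|^2\le C\lambda^2$. If $i\ge1$, the coordinates with $a_k\ge1$ are at most $\lambda$, and the others keep their exponential laws. If $i=0$, the conditioning event has probability at least $\eta^C$. Then $\Pr(|\zeta|>t)\le C\eta^{-C}e^{-ct}$, and the claim follows.

The map $\zeta\mapsto\chi(y)$ is Lipschitz. If $\tilde g\circ\chi$ has mean zero on a cell, then \eqref{eq:kls} and \eqref{eq:chart} give
\[
\int_{\chi(\mathrm{cell})}w\tilde g^2\le C\lambda^2\int_{\chi(\mathrm{cell})}w|\nabla\tilde g|^2 .
\]
Take these means as the functionals, for all $\chi$ and all cells meeting $\chi^{-1}(S)$. Summing gives $\int_Sw\tilde g^2\le C\lambda^2\int_\Theta w|\nabla\tilde g|^2$. Now apply \eqref{eq:moll1}.
\end{proof}

\subsection{Occupation of One Band}

Start the chain at $\theta_0$, and take $r=F(\theta_0)$. Kill the chain at its first long proposal or its first exit from $S$. By \eqref{eq:local}, each proposal is accepted with probability at least $c$. Hence the expected time before the first move is at most $C$.

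Let $\rho_t$ be the subprobability density of the surviving chain $t$ steps after its first move. We have $\rho_0\le C\eta^{-D}$ and $\rho_{t+1}\le(1-c)\rho_t+C\eta^{-D}$, so $\rho_t\le C\eta^{-D}$ for all $t$. Define
\[
u=\frac1w\sum_{t<N}\rho_t,\qquad \Gamma(E)=\int_Euw .
\]
Thus $\Gamma(E)$ is the expected number of visits to $E$ during these $N$ steps. The function $u$ vanishes outside $S$, and
\begin{equation}\label{eq:ubounds}
\int_\Theta uw\le N,\qquad u\le CN\eta^{-D-K}.
\end{equation}

Let $g\ge0$ be bounded and vanish outside $S$. A skipped step does not change $g$, and killing can only reduce its expectation. Therefore
\[
\iint\rho_t(\theta)p(\theta,\theta')\,\partial g\le\int\rho_tg-\int\rho_{t+1}g .
\]
Sum over $t<N$, symmetrize in $(\theta,\theta')$, and use \eqref{eq:db}. This gives
\begin{equation}\label{eq:flux}
\iint Q\,\partial u\,\partial g\le2\int\rho_0g+C\eta^2\lambda^3\iint Q\,\big(u(\theta)+u(\theta')\big)|\partial g| .
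\end{equation}
The last term is the cost of violating detailed balance. The next lemma shows that it is negligible for a suitable truncation of $u$.

\begin{lemma}\label{lem:level}
For every $a>0$ there is a function $g$ with $\one\{u\ge2a\}\le g\le\one\{u>a\}$ and
\[
a\,\mE(g)\le C\lambda\int_{\{u>a\}}\rho_0+\eta^{D+6}.
\]
\end{lemma}

\begin{proof}
Put $v=u/a$ and $b=a^{-1}\int_{\{u>a\}}\rho_0$. With $M$ from Lemma~\ref{lem:few}, let
\[
k=4D+22,\qquad \nu=(5M+1)(4k+2)+4\le C\lambda .
\]
For $0\le j<\nu$, define
\[
g_j=\min\big\{1,(\nu(v-1)-j)_+\big\},\qquad e_j=\iint Q\,\partial v\,\partial g_j .
\]
Each $g_j$ lies between the two indicators in the statement. It is a nondecreasing $\nu$-Lipschitz function of $v$. Together with \eqref{eq:ubounds}, this gives
\begin{equation}\label{eq:ej}
\mE(g_j)\le\nu e_j,\qquad 0\le e_j\le4N/a .
\end{equation}

For $2\le j\le\nu-3$, let $\psi_j=g_{j-2}-g_{j+2}$. This function equals one where $\nu(v-1)\in[j-1,j+2]$, and it vanishes where $\nu(v-1)\notin(j-2,j+3)$. Call $j$ \emph{good} if
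\begin{equation}\label{eq:good}
\int_\Theta w\psi_j^2\le2C_0\lambda^2\eta^{-2}\mE(\psi_j).
\end{equation}

\emph{At most $5M$ indices are not good.} Otherwise, $M+1$ of them are congruent modulo $5$. The corresponding $\psi_j$ have disjoint supports, and some nontrivial combination $\psi=\sum_jt_j\psi_j$ is annihilated by the functionals of Lemma~\ref{lem:few}. Each edge meets at most two of the supports. Hence
\[
\sum_jt_j^2\int w\psi_j^2=\int w\psi^2\le C_0\lambda^2\eta^{-2}\mE(\psi)\le2C_0\lambda^2\eta^{-2}\sum_jt_j^2\mE(\psi_j).
\]
This is impossible if \eqref{eq:good} fails for all these $j$. By the choice of $\nu$, there are therefore $4k+1$ consecutive good indices.

\emph{A recursion at good indices.} Consider an edge with $\partial g_j\ne0$. Then $\min\{v(\theta),v(\theta')\}\le2$, and either $\psi_j(\theta)=1$ or $\nu|\partial v|\ge1$. Consequently,
\[
v(\theta)+v(\theta')\le4+|\partial v|\le4\psi_j(\theta)+5\nu|\partial v| .
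\]
Insert $g_j$ in \eqref{eq:flux} and divide by $a$. The Cauchy--Schwarz inequality gives
\[
e_j\le2b+C\eta^2\lambda^3\Big[\Big(\int w\psi_j^2\Big)^{1/2}\mE(g_j)^{1/2}+\nu e_j\Big].
\]
By \eqref{eq:ej}, $\mE(\psi_j)\le2\nu(e_{j-2}+e_{j+2})$. If $j$ is good, we conclude that
\[
e_j\le2b+C\eta\lambda^5\max_{|i-j|\le2}e_i\le2b+\sqrt\eta\max_{|i-j|\le2}e_i .
\]

Let $j$ be the center of the $4k+1$ consecutive good indices. Iterating the recursion $k$ times and using \eqref{eq:ej} yields
\[
e_j\le4b+4\eta^{k/2}N/a\le4b+8\eta^{D+7}/a .
\]
Since $\mE(g_j)\le\nu e_j$, the function $g=g_j$ has the required property.
\end{proof}

\begin{lemma}\label{lem:band}
For every Borel set $E\subset\Theta$,
\[
\Gamma(E)\le CN\pi_\eta(E\cap S)+C\lambda^2\eta^{-D-2}.
\]
Moreover, the probability that within $N$ steps, and before any long proposal, the chain exits $S$ into $\{F>r+K\eta\lambda\}$ is at most $C\eta^3$.
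\end{lemma}

\begin{proof}
Put $a_0=\max\{2N/w(\Theta),\eta^K\}$, and let $a\ge a_0$. By \eqref{eq:ubounds} and Markov's inequality, $w(\{u>a\})\le w(\Theta)/2$. Lemma~\ref{lem:global} therefore applies to the function from Lemma~\ref{lem:level}, and
\[
w(\{u\ge2a\})\le\frac{C\eta^{-D-2}}a\Big(\lambda\int_{\{u>a\}}\rho_0+\eta^{D+6}\Big).
\]
Integrate this bound over the levels between $a$ and $\sup u$. By \eqref{eq:ubounds}, their ratio is at most a fixed power of $1/\eta$, so the integration costs a factor $C\lambda$. We obtain
\begin{equation}\label{eq:gamma}
\Gamma(E)\le2a\,w(E\cap S)+\int w\,(u-2a)_+
\le2a\,w(E\cap S)+C\lambda^2\eta^{-D-2}\int_{\{u>a\}}\rho_0+\eta^3 .
\end{equation}
The choice $a=a_0$ proves the first claim, because $\eta^Kw(S)\le C$.

For the second claim, take $a=\eta^{-2D-5-C_F}$. Since $w(\Theta)\ge w(\Theta_{\theta_0})\ge c\eta^D$, we have $a\ge a_0$. The density $\rho_0$ is supported within distance $\eta\lambda$ of $\theta_0$. There $w\ge\eta^{C_F}$, and so $u\le CN\eta^{-D-C_F}\le a$. The integral of $\rho_0$ in \eqref{eq:gamma} thus vanishes.

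An upward exit along an edge must start in
\[
E_+=\{\theta\in S:F(\theta)\ge r+(K-C_F)\eta\lambda\},
\]
which does not contain $\theta_0$. We have $w(E_+)\le C\eta^{K-C_F}$. By \eqref{eq:gamma} and the choice of $K$, it follows that $\Gamma(E_+)\le C\eta^3$.
\end{proof}

\subsection{Passage to the Last Iterate}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
We first bound a time average. Split the first $N$ steps into phases. A phase that starts at $\theta$ lasts until the chain exits the band with $r=F(\theta)$. After a downward exit, a new phase starts. A long proposal or an upward exit is a \emph{failure} and ends the construction.

The values of $r$ decrease by more than $K\eta\lambda$ from one phase to the next. Hence there are at most $C/\eta$ phases, and each point of $\Theta$ lies in at most two of their bands. Apply Lemma~\ref{lem:band} at the start of each phase, using the strong Markov property. The probability of a failure is at most $C\eta^2+Ne^{-c\lambda^2}\le C\eta^2$. The expected number of visits to $E$ before a failure is at most $CN\pi_\eta(E)+C\lambda^2\eta^{-D-3}$. For every initial value, therefore,
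\begin{equation}\label{eq:avg}
\frac1N\sum_{t<N}\Pr(\theta_t\in E)\le C\pi_\eta(E)+C\sqrt\eta .
\end{equation}

Next we show that, for integers $t\ge0$ and $T\ge2$,
\begin{equation}\label{eq:shift}
\big|\Pr(\theta_T\in E)-\Pr(\theta_{T+t}\in E)\big|\le Ct/\sqrt T .
\end{equation}
Observe the chain in rounds whose durations are independent and uniform on $\{1,2\}$. By \eqref{eq:local}, both the one-step and the two-step law from $\theta$ dominate $c$ times the uniform law on $\Theta_\theta$. The joint law of the duration and the end point of a round thus has a mixture component, of fixed weight $c$, under which the duration is uniform and independent of the end point.

Run two copies of the chain with the same end points in every round. When this component is selected, draw their durations independently. Otherwise use equal durations. Intermediate states are drawn from their conditional laws.

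The difference of the two clocks is a lazy symmetric simple random walk that moves with probability $c/2$. By the reflection principle, it reaches $t$ within $\lfloor T/2\rfloor$ rounds, except with probability at most $Ct/\sqrt T$. At that moment the first clock shows at most $T$. From then on, let the copies move together. The first copy at time $T$ then equals the second at time $T+t$, which proves \eqref{eq:shift}.

Average \eqref{eq:shift} over $t<N$, and apply \eqref{eq:avg} from the initial value $\theta_T$. Since $N/\sqrt T\le2\eta$, the theorem follows.
\end{proof}

\section{Proof of the Generalization Bound (Theorem~\ref{thm:gen})}

Let $\mG$ be the class of networks with activation $\sigma$, at most $L$ layers, at most $2q$ neurons per hidden layer, and unrestricted weights. By \eqref{eq:q}, $q$ is at least $2L$ and at least every $h_\ell^*$, including $h_0$. These networks therefore have $W=O(Lq^2)$ parameters.

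For a fixed piecewise polynomial activation, the sets $\{g>0\}$ of an architecture with $W$ parameters and $L$ layers have VC dimension $O(WL\log W+WL^2)$ \cite{bmm}. Each set $\{|g|>t\}$ with $g\in\mG$ and $t\ge0$ is a union of two such sets. The class of these sets thus has VC dimension $V\le C_\sigma L^3q^2\log q$.

By the $\epsilon$-net theorem \cite{behw}, with probability at least $1-\varepsilon$ every set in this class that contains no sample point has measure $O((V\log n+\log(1/\varepsilon))/n)$. On this event,
\begin{equation}\label{eq:net}
g\in\mG\ \text{ and }\ \max_i|g(X_i)|\le t\qquad\Longrightarrow\qquad P_X(|g|>t)\le\epsilon_n .
\end{equation}
The event does not depend on $B$ or on the widths of the trained network.

\begin{lemma}\label{lem:exact}
Assume \eqref{eq:net}. Let $\mA\in\Theta$ satisfy $R_n(\mA)=0$. Suppose that $Z_\ell=V_\ell(Z_\ell)_{I_\ell}$ in every hidden layer, where $I_\ell$ has at most $q$ elements and the entries of $V_\ell$ lie in $[-1,1]$. Then
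\[
P_X(\tilde f\ne f^*)\le\epsilon_n,\qquad R\big(f(\cdot;\mA)\big)\le4LqB^L\epsilon_n .
\]
\end{lemma}

\begin{proof}
By induction over the layers, $\bar z_\ell=\hat z_\ell=z_\ell$ on the sample. Hence $\tilde f-f^*\in\mG$ vanishes on the sample, and \eqref{eq:net} gives the first claim.

For each hidden neuron $j$ of layer $\ell$, the function $\hat z_{\ell,j}-\bar z_{\ell,j}$ is a network with at most $q+1$ neurons per hidden layer. It also vanishes on the sample, so
\begin{equation}\label{eq:neuron}
P_X(\hat z_{\ell,j}\ne\bar z_{\ell,j})\le\epsilon_n .
\end{equation}
Let $\Omega$ be the set of inputs at which $|\hat z_{\ell,j}|\le B^\ell$ for all hidden layers $\ell$ and all $j\in I_\ell$. These inequalities hold on the sample. By \eqref{eq:net}, $P_X(\Omega^c)\le(L-1)q\epsilon_n$. On $\Omega$, all entries of $\bar z_\ell$ and $\hat z_\ell$ are bounded by $qB^\ell$, and $|\tilde f|\le qB^L$.

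Define $\Delta_\ell=\max_j\int_\Omega|z_{\ell,j}-\bar z_{\ell,j}|\,dP_X$, so that $\Delta_0=0$. The activation is $1$-Lipschitz and the rows have $\ell_1$-norm at most $B$. Therefore $\int_\Omega|z_{\ell,j}-\hat z_{\ell,j}|\,dP_X\le B\Delta_{\ell-1}$. Together with \eqref{eq:neuron}, this gives
\[
\Delta_\ell\le B\Delta_{\ell-1}+2qB^\ell\epsilon_n,\qquad\text{and hence}\qquad
\Delta_{L-1}\le2(L-1)qB^{L-1}\epsilon_n .
\]
Finally,
\[
R\big(f(\cdot;\mA)\big)\le B\Delta_{L-1}+2qB^LP_X(\tilde f\ne f^*)+2B^LP_X(\Omega^c)\le4LqB^L\epsilon_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Work on the event \eqref{eq:net}. The minimal value in Definition~\ref{def:prune} is continuous in $\mA$. It is zero on $\mu_q$. To see this, choose among the rows of $Z_\ell$ a basis of their span with maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ with respect to this basis.

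Consider any sequence in $\Theta$ whose distance to $\mu_q$ tends to zero, together with its pruning data $(I_\ell,V_\ell)$. Along a subsequence, the sets $I_\ell$ are constant, and the parameters and the matrices $V_\ell$ converge. The limit satisfies the hypotheses of Lemma~\ref{lem:exact}. Both $f$ and $\tilde f$ converge uniformly on $[0,1]^{h_0}$ along this subsequence.

It follows that for each $\epsilon>0$ there is $\delta>0$ such that all $\mA\in\mB_\delta(\mu_q)$ satisfy
\[
\bar R\big(\tilde f(\cdot;\mA)\big)\le\epsilon_n+\epsilon,\qquad
R\big(f(\cdot;\mA)\big)\le4LqB^L\epsilon_n+\epsilon .
\]
Both errors are bounded on $\Theta$. Apply Theorem~\ref{thm:stag}, let $T\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\section{Additional Results}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
A Lipschitz function that is not affine is not a polynomial. Hence $\sigma$ has a breakpoint $z_*$ at which two different polynomials meet. Put $\tau=c_\sigma/d$ with $c_\sigma$ small, and for integers $t$ with $|t|\le d$ define
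\[
\varphi(t)=\sum_{k=0}^{p+1}(-1)^{p+1-k}\binom{p+1}{k}\,
\sigma\big(z_*+(k-p)\tau+(p+1)\tau t\big).
\]
All arguments lie in the two pieces adjacent to $z_*$. For $t\ne0$ they lie on one side of $z_*$. Then $\varphi(t)$ is a difference of order $p+1$ of a polynomial of degree at most $p$, so it is zero. The value $\varphi(0)$ is the difference of the two polynomials at $z_*+\tau$. Its modulus is at least $c_\sigma d^{-p}$.

Consequently, for $I\subset\{1,\dots,d\}$ and $0\le j\le d$, the function $\one\{\sum_{k\in I}x_k=j\}$ on $\{0,1\}^d$ is a linear combination of first-layer neurons. Their rows have $\ell_1$-norm at most $C_\sigma$, and the coefficients have $\ell_1$-norm at most $C_\sigma d^p$. Summing over $j$ with alternating signs represents every parity function with coefficient norm at most $C_\sigma d^{p+1}$.

Let $g$ be the indicator of the points of $\{0,1\}^d$ that are not in the sample. By Parseval's identity and the Cauchy--Schwarz inequality, its coefficients in the parity basis have $\ell_1$-norm at most $\sqrt{2n}$. Thus $g$ is a combination of first-layer neurons with coefficient norm at most $C_\sigma d^{p+1}\sqrt n$. By \eqref{eq:sparse}, applied to the $2n$ points of $\{0,1\}^d$, at most $2n$ neurons are needed.

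Multiply the coefficients by $\kappa=\min\{1,B/(C_\sigma d^{p+1}\sqrt n)\}$. The function $\kappa g$ takes values in $[0,1]$, so unit weights pass it unchanged through any remaining layers. The resulting network lies in $\Theta$, vanishes on the sample, and equals $\kappa$ on at least half of $\{0,1\}^d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bartlett98} P.~L. Bartlett, ``The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{bft17} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' \emph{NeurIPS}, 2017.

\bibitem{grs18} N.~Golowich, A.~Rakhlin, and O.~Shamir, ``Size-independent sample complexity of neural networks,'' \emph{COLT}, 2018.

\bibitem{arora18} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang, ``Stronger generalization bounds for deep nets via a compression approach,'' \emph{ICML}, 2018.

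\bibitem{suzuki20} T.~Suzuki, H.~Abe, and T.~Nishimura, ``Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network,'' \emph{ICLR}, 2020.

\bibitem{ish} M.~Imaizumi and J.~Schmidt-Hieber, ``On generalization bounds for deep networks based on loss surface implicit regularization,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023. arXiv:2201.04545.

\bibitem{watanabe} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{nagayasu} S.~Nagayasu and S.~Watanabe, ``Bayesian free energy of deep ReLU neural network in overparametrized cases,'' arXiv:2303.15739, 2023.

\bibitem{buzaglo} G.~Buzaglo, I.~Harel, M.~S. Nacson, A.~Brutzkus, N.~Srebro, and D.~Soudry, ``How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers,'' \emph{ICML}, 2024.

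\bibitem{blanc} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant, ``Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process,'' \emph{COLT}, 2020.

\bibitem{lwa} Z.~Li, T.~Wang, and S.~Arora, ``What happens after SGD reaches zero loss? A mathematical framework,'' \emph{ICLR}, 2022.

\bibitem{haochen} J.~Z. HaoChen, C.~Wei, J.~D. Lee, and T.~Ma, ``Shape matters: Understanding the implicit bias of the noise covariance,'' \emph{COLT}, 2021.

\bibitem{liang} S.~Liang, T.~Jacobs, and G.~Mont\'ufar, ``Implicit bias of SGD in multivariate ReLU networks: Effective width collapse,'' arXiv:2607.03613, 2026.

\bibitem{larsson} M.~Larsson, ``Langevin dynamics along the zero set of real-analytic potentials,'' arXiv:2608.09840, 2026.

\bibitem{wangzhu} Y.~Wang and L.~Zhu, ``Non-convex optimization in singular loss landscapes: Selection of minimizers and simulated annealing,'' arXiv:2612.04186, 2026.

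\bibitem{rrt} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky, ``Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis,'' \emph{COLT}, 2017.

\bibitem{venturi} L.~Venturi, A.~S. Bandeira, and J.~Bruna, ``Spurious valleys in one-hidden-layer neural network optimization landscapes,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.

\bibitem{lederer} J.~Lederer, ``Optimization landscapes of wide deep neural networks are benign,'' arXiv:2010.00885, 2020.

\bibitem{hks} R.~Holley, S.~Kusuoka, and D.~Stroock, ``Asymptotics of the spectral gap with applications to the theory of simulated annealing,'' \emph{J. Funct. Anal.}, vol.~83, 1989.

\bibitem{lindvall} T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{chee} J.~Chee et al., ``Model preserving compression for neural networks,'' \emph{NeurIPS}, 2022.

\bibitem{hironaka} H.~Hironaka, ``Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II,'' \emph{Ann. of Math.}, vol.~79, 1964.

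\bibitem{kls} R.~Kannan, L.~Lov\'asz, and M.~Simonovits, ``Isoperimetric problems for convex bodies and a localization lemma,'' \emph{Discrete Comput. Geom.}, vol.~13, 1995.

\bibitem{bobkov} S.~G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' \emph{Ann. Probab.}, vol.~27, 1999.

\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Comput.}, vol.~10, 1998.

\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.

\end{thebibliography}

\end{document}
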